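# Deceptive updating is hard to recognize

Claude

*Autonomous unpublished manuscript*

**Abstract** An updating method is deceptive, in the sense of Gaifman and Vasudevan, if some event loses probability whenever the update changes anything. For minimum information (infomin) updating of the uniform prior on an expected value, they gave a necessary condition and a sufficient condition, and proposed a way of narrowing the gap between them. We determine limits on such improvements. Their sufficient condition is exact on at most four atoms. On five or more atoms the proposed strengthening is false, no criterion given by finitely many polynomial inequalities is exact, and the set of deceptive random variables defines the exponential function over the real field. Our main result allows any finite number of expected values to be reported together. For finite spaces and rational data, deciding deceptiveness is then complete for the class of problems with Boolean existential quantifiers followed by real universal ones, and so is $\Sigma_2^p$-hard. This holds even for the uniform prior and variables with three values, whereas variables with two values are never deceptive. By contrast, for strictly positive priors, the existence of higher order support has a geometric criterion that can be checked in polynomial time.

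**Keywords** Updating probabilities · Minimal information · Deceptiveness · Higher order probabilities · Computational complexity · Real exponential field

## 1 Introduction

Let $Pr$ be a strictly positive probability on a set $\Omega$ of $n$ atoms, and let $X=(X_1,\dots,X_d)$ be a non-constant vector of random variables. An agent is about to be told that $E(X)=\lambda$, where $\lambda$ may be any point of the convex hull $\Lambda$ of $X(\Omega)$. Infomin directs her to adopt the probability $Pr_\lambda$ that satisfies this constraint and minimizes the Kullback–Leibler divergence from $Pr$.

**Definition 1.1** An event $A$ is *always decreasing* if, for every $\lambda\in\Lambda$, either $Pr_\lambda=Pr$ or $Pr_\lambda(A)<Pr(A)$. The updating is *deceptive* if there is such an event. We say that $A$ is *raised* if $Pr_\lambda(A)>Pr(A)$ for some $\lambda$.

The updating has *higher order support* if $Pr=\int Pr_\lambda\,d\mu(\lambda)$ for some probability $\mu$ that gives positive measure to $\{\lambda:Pr_\lambda\ne Pr\}$. Extending Friedman and Shimony (1971), Shimony (1973) proved that there is no support for the uniform prior and a single variable with at least three values. Seidenfeld (1986) found an always decreasing event for conditional-probability constraints.

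Gaifman and Vasudevan (2012), henceforth GV, isolated the notion of deceptiveness and showed that it excludes support. They argued that it is the better ground for criticizing infomin, since it attributes no higher order probabilities to the agent. Their argument does assume that she can recognize deceptiveness, if necessary by being shown a proof.

Call a non-empty $A$ a *mean event* if $E(X|A)=E(X)$ under the prior. For $d=1$ and the uniform prior, GV proved the following (Theorems 6.2 and 6.3):

(i) Every always decreasing event is a mean event.

(ii) Every mean event $A\neq\Omega$ that is an *interval event*, i.e., of the form $\{a\le X\le b\}$, is always decreasing.

They asked whether it suffices in (ii) that $A$ be *interior*, that is, that it avoid the atoms where $X$ is largest or smallest.

Our goal is to find out how much any exact criterion must demand of the agent. For one variable and the uniform prior, we show in Sect. 3 that (ii) gives an exact criterion when $n\le4$, and that no algebraic criterion is exact when $n\ge5$. For an unbounded number of variables, we determine in Sect. 4 the computational complexity of deceptiveness. Unless NP = coNP, it cannot always be established by a short proof, even when the offending event is pointed out. Section 2 shows that lack of support is easy to recognize in the same setting. The two longer proofs are in the appendices.

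We know of no earlier lower bounds for deceptiveness. On the side of support, the closest work after Shimony's is that of Grünwald and Halpern (2003), on when infomin agrees with conditioning in a larger space, and that of Montúfar (2013), on mixtures in exponential families. Our reduction has antecedents in the hardness of testing local minima (Murty and Kabadi 1987) and of optimizing biquadratic forms (Ling et al. 2009). It borrows a repeated-squaring device from Schaefer and Štefankovič (2024).

We use the standard description of infomin updates (Barndorff-Nielsen 1978; Csiszár and Matúš 2003). They are exactly the probabilities

$$P(\omega)=\begin{cases}C\,Pr(\omega)e^{\theta\cdot X(\omega)}&\text{if }X(\omega)\in F,\\0&\text{otherwise,}\end{cases}\tag{1.1}$$

where $F$ is a non-empty face of $\Lambda$, $\theta\in\mathbb R^d$, and $C$ normalizes. We write $P_\theta$ for (1.1) with $F=\Lambda$. Every update is a limit of the $P_\theta$. The gradient of $P_\theta(A)$ at $0$ is $Pr(A)(E(X|A)-E(X))$, so in general:

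$$\text{a non-empty event that is not raised is a mean event.}\tag{1.2}$$

## 2 Higher order support

An event is *facial* if it is $X^{-1}(F)$ for a non-empty face $F$ of $\Lambda$.

**Theorem 2.1** *The updating has higher order support iff $\Omega$ can be partitioned into two or more facial events. For rational $X$, this can be decided in polynomial time.*

*Proof* By (1.1), conditionalization on a facial event is an infomin update. Hence such a partition yields a support.

Conversely, take a support and condition it on $\{Pr_\lambda\neq Pr\}$. A barycenter in $\mathbb R^n$ lies in the convex hull of any set of full measure. Thus $Pr=\sum_i\mu_iP_i$, a finite mixture of updates $P_i\ne Pr$ with all $\mu_i>0$.

By (1.1), $P_i(\omega)=Pr(\omega)r_i(X(\omega))$, where $r_i$ is an exponential on a face $F_i$ and is zero elsewhere in $\Lambda$. Each $r_i$ is convex and has convex level sets. The convex function $\varphi=\sum\mu_ir_i$ equals 1 on $X(\Omega)$, so $\varphi\le1$ on $\Lambda$.

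Partition $\Omega$ according to the vector $(r_i(X(\omega)))_i$. There are at least two cells, since $P_1\ne Pr$. Let $H$ be a cell, let $x_H$ be the average of $X$ over $H$, and let $G$ be the face containing $x_H$ in its relative interior. Then $X(H)\subseteq G$. Each $r_i$ has the same value at $x_H$ as on $X(H)$, so $\varphi(x_H)=1$. It follows that $\varphi$ is constant on $G$, and hence that each $r_i$ is affine there.

If $G\subseteq F_i$, then $r_i$ is an affine exponential on $G$, hence constant. Otherwise $r_i$ vanishes on the relative interior of $G$, hence on $G$. Therefore $H=X^{-1}(G)$ is facial.

For the algorithm, start with the partition into singletons. For each cell $H$, find the least facial event containing it, and merge the cells that this event meets. The event is found by linear programming: $\omega$ belongs to it iff some probability with $P(\omega)>0$ has expectation $x_H$. The current partition always refines every partition into facial events. After at most $n-1$ mergers all its cells are facial. ∎

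For $d=1$ this gives Shimony's theorem. If each $X_j$ takes at most two values, every non-empty fibre of $X$ is facial. In that case the updating is supported, and so is not deceptive.

## 3 Updating on a single expected value

In this section $d=1$ and the prior is uniform. Let $X$ take the values

$$-12,\ -10,\ 1,\ 10,\ 11$$

on five atoms. The only mean events other than $\Omega$ are $A=\{X=\pm10\}$ and its complement. The complement is raised by $\lambda=11$. The event $A$ is interior, but $E(X^2|A)=100$ exceeds $E(X^2)=93.2$, so $P_\theta(A)>Pr(A)$ for small $\theta\ne0$. The updating is therefore not deceptive, and the strengthening proposed by GV fails.

One might try to repair it by comparing variances, or further moments. The next theorem rules out every repair by finitely many polynomial inequalities. Let $\mathcal D_n\subseteq\mathbb R^n$ be the set of non-constant $X$ for which the updating is deceptive.

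**Theorem 3.1**

*(a) If $n\le4$, then $X\in\mathcal D_n$ iff there is a mean interval event other than $\Omega$.*

*(b) If $n\ge5$, then $\mathcal D_n$ is not semialgebraic. Moreover, the structures $(\mathbb R,+,\cdot,\mathcal D_n)$ and $(\mathbb R,+,\cdot,\exp)$ are first order definable in each other, without parameters.*

The proof is given in Appendix A. It finds a piece of the boundary of $\mathcal D_n$ that approaches a straight line exponentially fast without lying on it. By (b), deciding first order statements about the deceptive random variables on five atoms is equivalent to Tarski's decision problem for real exponentiation (see Macintyre and Wilkie 1996).

There is also a simple computational obstacle.

**Proposition 3.2** *For a single integer-valued $X$, written in binary, deciding deceptiveness is NP-hard.*

*Proof* It is NP-hard to decide whether non-zero integers $a_1,\dots,a_m$ have a non-empty subfamily with sum zero. Put $a=\sum|a_i|$ and $n=m+2$. Give $X$ the values $a_1,\dots,a_m$, $-(n+1)a$ and $(n+1)a-\sum a_i$, so that $E(X)=0$. An always decreasing event avoids the two extreme atoms and is a mean event. It thus gives a subfamily with sum zero.

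Conversely, let $A$ be such a subfamily. Convexity gives $E(e^{\theta X}|A)\le\cosh a\theta$. In $E(e^{\theta X}-1-\theta X)$ all terms are non-negative. Keeping only the two extreme atoms, we get, for $\theta\neq0$,

$$E(e^{\theta X})\ge1+\tfrac2n(\cosh na\theta-1)>\cosh a\theta .$$

Hence $P_\theta(A)<Pr(A)$. The two endpoints of $\Lambda$ give $A$ probability zero. ∎

## 4 Updating on several expected values

Consider sentences of the form

$$\exists\sigma\in\{-1,1\}^m\ \ \forall x\in\mathbb R^\ell\ \ \phi(\sigma,x),\tag{4.1}$$

where $\phi$ is a quantifier-free formula in the language of ordered rings. Let $\exists^{\rm B}\forall\mathbb R$ be the class of problems that are polynomial-time many-one reducible to their truth. The case $m=0$ gives the familiar class $\forall\mathbb R$. Restricting $x$ to Boolean values shows that $\mathrm{coNP}\subseteq\forall\mathbb R$ and $\Sigma_2^p\subseteq\exists^{\rm B}\forall\mathbb R$.

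An input now consists of the full table of values of $Pr$ and $X$, all rational. Both $n$ and $d$ may vary.

**Theorem 4.1**

*(a) Deciding whether a given event is always decreasing is $\forall\mathbb R$-complete.*

*(b) Deciding whether the updating is deceptive is $\exists^{\rm B}\forall\mathbb R$-complete.*

*Both lower bounds hold for the uniform prior and variables with values in $\{-1,0,1\}$. In (b), hardness persists if a mean event other than $\Omega$ is supplied, and if it is promised that either the updating is deceptive or every event other than $\emptyset$ and $\Omega$ is raised.*

The number three is optimal, by the remark following Theorem 2.1. The promise shows that the difficulty does not come from borderline cases in which an event merely keeps its probability.

The proof, given in Appendix B, rests on the following idea. For integer-valued $X$, the sign of $Pr(A)-P_\theta(A)$ is the sign of a polynomial in the quantities $e^{\theta_j}$. We design one polynomial $f_\sigma$ for each $\sigma$, positive away from the prior just when $\forall x\,\phi(\sigma,x)$ holds, and realize each $f_\sigma$ by an event in one common space. We must then ensure that none of the exponentially many unintended events is always decreasing. This is done by adding further variables, which eliminate those events without affecting the status of the intended ones.

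**Corollary 4.2** *Assume $\mathrm{NP}\ne\mathrm{coNP}$. Even for the uniform prior and three-valued variables:*

*(a) Neither deceptiveness nor its absence always has a certificate of polynomial length that is checkable in polynomial time. The same is true of the statement that a given event is always decreasing.*

*(b) Deceptiveness is not equivalent to the existence of an event with a property checkable in polynomial time.*

*Proof* Deceptiveness is both NP-hard and coNP-hard, and being always decreasing is coNP-hard. A criterion as in (b) would place deceptiveness in NP. ∎

Both conditions of GV have the form described in (b).

## 5 Deceptiveness and the agent's capacity for reflection

These results do not weaken the argument of GV in the cases they treat. An agent who is shown a mean interval event can verify at once that it is always decreasing.

The results do limit the extension of that argument to arbitrary systems of expected-value constraints. The objection from lack of support asks the agent to entertain higher order probabilities, but its mathematical premise can always be checked efficiently. The objection from deceptiveness dispenses with higher order probabilities, but, unless NP = coNP, there are cases where its premise is true and has no short proof.

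These are worst-case statements, and Theorem 4.1 uses a number of variables that grows with the input. We have not determined the exact complexity for a fixed $d$.

## Appendix A

We prove Theorem 3.1.

For (a), sufficiency is GV's result (ii). For necessity, assume $E(X)=0$ and let $A$ be always decreasing. Both $A$ and its complement are mean events. If either is a singleton, $\{X=0\}$ is a mean interval event other than $\Omega$. Otherwise $n=4$, and $X$ has values $\pm a$ on $A$ and $\pm b$ on its complement, with $a,b\geq0$. We must have $\cosh a\theta<\cosh b\theta$ for $\theta\ne0$. So $a<b$, and $A$ is an interval event.

For (b), put $j=n-4\ge1$ and

$$h_r(\gamma)=2e^\gamma+2je^{-r\gamma}-(j+2)\qquad(r\ge0).$$

We have $h_r(0)=j$, and $h_r(\gamma)\ge j+2$ for $\gamma\ge\Gamma=\log(j+2)$. Hence $\min_{\gamma\ge0}h_r(\gamma)$ is continuous in $r$. It equals $j$ at $r=0$ and tends to $-j$ as $r\to\infty$. Fix $r_*>0$ for which the minimum is zero, attained at $\gamma_*>0$.

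Let $0<r\le r_*$ and $\kappa=j+2+s-jrs$. Throughout, $s>0$ is small enough that $rs<1/2$ and $\kappa\ge5/2$ for all these $r$. Let $X_{s,r}$ have the values

$$1-\kappa,\quad -1,\quad \underbrace{1-rs,\dots,1-rs}_{j},\quad 1,\quad 1+s .$$

Their sum is zero. An always decreasing event omits the least value and has sum zero, so the only candidate is $A=\{X_{s,r}=\pm1\}$. The endpoints of $\Lambda$ give $A$ probability zero. Writing out $P_\theta(A)<2/n$ and dividing by $e^\theta$, we find that $X_{s,r}\in\mathcal D_n$ iff

$$G(\theta):=h_r(s\theta)+2e^{-\kappa\theta}-(j+2)e^{-2\theta}>0\quad\text{for all }\theta\ne0.$$

Define $\varepsilon(s)=\inf\{r_*-r:\ 0<r<r_*,\ X_{s,r}\in\mathcal D_n\}$.

**Claim** There are $C,\gamma_0>0$ such that $0<\varepsilon(s)\le Ce^{-2\gamma_0/s}$ for all small $s$.

*Proof* If $r=r_*$, then $G(\gamma_*/s)<0$, because $\kappa>2$. This persists for $r$ near $r_*$, so $\varepsilon(s)>0$.

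Choose $B>0$ such that $(j+2)e^{-2B}<j/2$, and such that $2e^{5b/2}>(j+2)(1+e^{2b})$ for all $b\ge B$. Choose $\gamma_0\in(0,\Gamma)$ such that $h_{r_*}\ge j/2$ on $[0,\gamma_0]$. There are four ranges of $\theta$.

1. If $\theta\le-B$, then $G(\theta)>0$, since $h_r>-(j+2)$ and $\kappa\geq5/2$.

2. Let $|\theta|\le B$. Since $G(0)=G'(0)=0$, the quotient $G(\theta)/\theta^2$ extends continuously in $(s,r,\theta)$. At $s=0$ we have $G(\theta)=j+2e^{-(j+2)\theta}-(j+2)e^{-2\theta}$. This is positive for $\theta\ne0$ by the inequality of arithmetic and geometric means, and $G''(0)=2j(j+2)>0$. By compactness the quotient stays positive for small $s$, uniformly in $r\in[0,r_*]$.

3. If $B\le\theta\le\gamma_0/s$, then $h_r(s\theta)\ge h_{r_*}(s\theta)\ge j/2$, so $G(\theta)>0$.

4. Let $\theta\ge\gamma_0/s$. On $[\gamma_0,\Gamma]$ we have
$$h_r\ge h_r-h_{r_*}\ge2j\gamma_0e^{-r_*\Gamma}(r_*-r),$$
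and beyond $\Gamma$ we have $h_r\ge j+2$. So $G(\theta)\ge c(r_*-r)-(j+2)e^{-2\gamma_0/s}$ for a constant $c>0$.

The upper bound follows with $C=(j+2)/c$. ∎

Thus $t\mapsto1/\varepsilon(1/t)$ is definable, with the parameter $r_*$, in $(\mathbb R,+,\cdot,\mathcal D_n)$, and it outgrows every polynomial. Semialgebraic functions are polynomially bounded, so $\mathcal D_n$ is not semialgebraic.

By (1.1), $\mathcal D_n$ is definable in $(\mathbb R,+,\cdot,\exp)$. That structure is o-minimal (Wilkie 1996), and hence so is $(\mathbb R,+,\cdot,\mathcal D_n)$. Miller (1994) proved that an o-minimal expansion of the real field that is not polynomially bounded defines $\exp$ without parameters. This proves (b). ∎

Note that $X_{s,r_*}$ is a counterexample to the strengthening proposed by GV for every $n\ge5$.

## Appendix B

We prove Theorem 4.1.

For the upper bounds, rescale and shift the $X_j$ so that their values are non-negative integers. By (1.1), a probability $P$ is an update iff there are $c\in\mathbb R^d$, $h\in\mathbb R$, $C>0$ and $z\in(0,\infty)^d$ such that, for each $\omega$, one of the following holds:

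- $c\cdot X(\omega)=h$ and $P(\omega)=C\,Pr(\omega)\prod_jz_j^{X_j(\omega)}$;
- $c\cdot X(\omega)<h$ and $P(\omega)=0$.

Repeated squaring turns this into an existential formula of polynomial length. So "no update $P\ne Pr$ has $P(A)\ge Pr(A)$" is a universal formula of polynomial length, in which $A$ can be specified by $n$ Boolean variables. This gives both upper bounds.

For the lower bounds, fix a sentence (4.1). Call $\sigma$ *good* if $\forall x\,\phi(\sigma,x)$, and *bad* otherwise. All the objects below are computed in polynomial time, and all their integer coefficients are polynomially bounded in absolute value.

We use two standard estimates (see Schaefer and Štefankovič 2017, Sect. 3). There is a polynomial $p$ such that, for sets defined by quantifier-free formulas of length at most $L$:

- a non-empty set contains a point of norm at most $2^{2^{p(L)}}$;
- disjoint non-empty compact sets are at distance at least $2^{-2^{p(L)}}$.

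**Claim 1** There are integer quadratic forms $q_0,\dots,q_r$ in $u=(u_1,\dots,u_\nu)$, with $\nu>m$, having the following properties. Put $\tau=u_\nu$ and

$$\rho_\sigma(u)=\max\bigl(\{|q_j(u)|:1\le j\le r\}\cup\{|\tau(u_i-\sigma_i\tau)|:1\le i\le m\}\bigr).$$

If $\sigma$ is good, then $|q_0(u)|<\rho_\sigma(u)$ for all $u\ne0$. If $\sigma$ is bad, then some $u$ has $\tau=1$, $\rho_\sigma(u)=0$ and $q_0(u)\ne0$.

*Proof* By the usual introduction of auxiliary unknowns, $\exists x\,\neg\phi(\sigma,x)$ is equivalent to the solvability of a system of equations of the forms $a=1$, $a+b=c$, $ab=c$ and $a=\sigma_i$. Only the last kind depends on $\sigma$.

Adjoin a chain $2\epsilon_0=1$, $\epsilon_{l+1}=\epsilon_l^2$. By the first estimate, a chain of polynomial length has a last member $\epsilon$ that scales some solution, if there is one, into the cube with sides $[-1,1]$. Replace the original equations by their scaled versions: $a=\epsilon$, $a+b=c$, $ab=\epsilon c$, and the pair $a=\epsilon y_i$, $y_i=\sigma_i$.

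Add a slack unknown, list all the unknowns as $y=(y_1,\dots,y_N)$, and add the equation $\|y\|^2=N$. The resulting system $\Sigma_\sigma$ is solvable iff $\sigma$ is bad.

Any $y$ satisfying $\Sigma_\sigma$ to within 1 lies in the ball $\|y\|^2\le N+1$. For good $\sigma$, apply the second estimate to the graphs, over this ball, of the vector of residuals and of the zero function. We obtain a polynomially bounded $K$ such that:

$$\text{if }\sigma\text{ is good, no }y\text{ satisfies }\Sigma_\sigma\text{ to within }2\cdot8^{-2^K}.\tag{B.1}$$

Now add unknowns $e_0,\dots,e_K,e'$ and the equations

$$8e_0=1,\qquad4e_{l+1}=4e_l^2\quad(l<K),\qquad16e_K^2+e'^2=1.$$

(This use of a chain follows Schaefer and Štefankovič 2024, Lemma 2.7.) Let $q_1,\dots,q_r$ be the residuals of all the equations except $y_i=\sigma_i$, homogenized to degree two by a new variable $\tau$. Put $u=(y,e_0,\dots,e_K,e',\tau)$ and $q_0=\tau e_K$. For bad $\sigma$, an exact solution with $\tau=1$ is the required $u$.

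Let $\sigma$ be good, and suppose $\rho_\sigma(u)\le|q_0(u)|$. If $\tau=0$, the homogenized equations hold exactly and force $u=0$. Otherwise scale to $\tau=1$. All equations then hold to within $e=|e_K|$. From $16e^2\le1+e$ we get $e<1/2$.

By induction, $|e_l|\le8^{-2^l}+e/2$. This is clear for $l=0$. For the inductive step, use $|e_{l+1}|\le e_l^2+e/4$ and the inequality

$$(a+e/2)^2+e/4\le a^2+e/2\qquad(0\le a\le1/8).$$

Taking $l=K$ gives $e\le2\cdot8^{-2^K}$, contrary to (B.1). ∎

Put $k=\nu+2$ and $D=8k^2$. Take variables $z=(z_0,\dots,z_{\nu+1})$ and $w=(w_0,\dots,w_{\nu+1})$. From now on a *monomial* is a product $z_az_bw_cw_{c'}$. Let $\Pi$ be the compact set of non-negative $(z,w)$ with $\sum z_a=\sum w_a=k$, and let $o\in\Pi$ be the point with all coordinates 1. For $1\le i\le m$, put

$$T_i^{+}=w_0^2(z_iz_\nu+z_0^2),\qquad T_i^{-}=w_0^2(z_iz_0+z_\nu z_0).$$

**Claim 2** There is an integer combination $g$ of monomials such that the polynomials $f_\sigma=g-D\sum_iT_i^{\sigma_i}$ satisfy:

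(a) $f_\sigma$ and its gradient vanish at $o$.

(b) If $\sigma$ is good, $f_\sigma>0$ on $\Pi\setminus\{o\}$.

(c) If $\sigma$ is bad, $f_\sigma<0$ at some point of $\Pi$ with positive coordinates.

(d) Every monomial divisible by $w_0^2$ has coefficient at least $m+2$ in $g$.

*Proof* For $1\le a\le\nu$, put $u_a=z_a-z_0$ and $v_a=w_a-w_0$. Obtain $B_j$ from $q_j$ by replacing each product $u_au_b$ ($a\le b$) by $u_av_b$. Let $S_i=w_0(u_i-\sigma_iu_\nu)$. Writing $\bar z=\sum z_a$ and $\bar w=\sum w_a$, put

$$R=\bigl(\bar z(kw_0-\bar w)\bigr)^2+\sum_{a=0}^{\nu+1}(z_a\bar w-w_a\bar z)^2 .$$

For an integer $M$ to be chosen, define

$$f_\sigma=2\sum_{j\ge1}B_j^2+2k^2\sum_iS_i^2+MR-B_0^2 .$$

This has the required form, because

$$S_i^2=w_0^2(u_i^2+u_\nu^2)+2(T_i^++T_i^-)-4T_i^{\sigma_i}.$$

Every expression that is squared in $f_\sigma$ vanishes at $o$, which gives (a). The coefficient of $w_0^2$ in $R$ is $(k-1)^2\bar z^2+\sum_{a\ne0}z_a^2+(\sum_{a\ne0}z_a)^2$, in which every $z_az_b$ occurs positively. So (d) holds once $M$ exceeds a polynomial bound.

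On $\Pi$, the number $\eta=\sqrt R$ bounds $|w_0-1|$ and every $|z_a-w_a|$. Also $|u_a|\le k$. Hence, for a polynomially bounded $C$ and all $j\ge0$ and $i\le m$,

$$|B_j-q_j(u)|\le C\eta,\qquad|\tau(u_i-\sigma_i\tau)|\le k|S_i|+C\eta .$$

Take also $M\ge8C^2$, and let $\sigma$ be good. If $u\ne0$, Claim 1 gives

$$|B_0|<\max_{j\ge1,\ i\le m}\{|B_j|,\,k|S_i|\}+2C\eta .$$

Squaring yields $f_\sigma>0$. If $u=0$, then $f_\sigma=MR$. This vanishes only if $z=w$ and $z_0=1$, which together with $u=0$ forces $(z,w)=o$. This proves (b).

For (c), take the $u$ supplied by Claim 1 and, for small $t>0$, set

$$z=w=\Bigl(1,\ 1+tu_1,\dots,1+tu_\nu,\ 1-t\sum_au_a\Bigr).$$

At this point $f_\sigma=-t^4q_0(u)^2<0$. ∎

We now construct the probability space. By (d), we can write

$$g=\sum_i(T_i^++T_i^-)+\sum_{\mathfrak m}\bigl(c_{\mathfrak m}-(D-1)b_{\mathfrak m}\bigr)\mathfrak m ,$$

where $\mathfrak m$ runs over all monomials, $c_{\mathfrak m}\ge2$ and $b_{\mathfrak m}\ge0$ are integers, and $b_{\mathfrak m}=0$ whenever $w_0^2$ divides $\mathfrak m$. For any other $\mathfrak m$ we are free to add 1 to $b_{\mathfrak m}$ and $D-1$ to $c_{\mathfrak m}$. Put

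$$\alpha=2m+\sum b_{\mathfrak m},\qquad\delta=4m+\sum b_{\mathfrak m}\deg_{w_0}\mathfrak m .$$

Use this freedom once on a monomial of $w_0$-degree 1, so that $\alpha>2m$ and $\delta\ge1$. Then use it fewer than $\delta$ times on a monomial without $w_0$, so that $\alpha\equiv1\pmod\delta$. Thus $\alpha$ and $\delta$ are coprime.

Each atom $\omega$ carries a monomial $\mathfrak m_\omega$ as its label. The space $\Omega$, with the uniform prior, consists of:

- for each $\mathfrak m$, $c_{\mathfrak m}$ *outer* atoms and $b_{\mathfrak m}$ *inner* atoms with label $\mathfrak m$;
- for each $i\le m$, four *switch* atoms, labelled by the four monomials of $T_i^+$ and $T_i^-$.

The random variables are of two kinds:

- for each of the $2k$ variables $z_a,w_a$, its degree in $\mathfrak m_\omega$;
- for each $\mathfrak m$, with outer atoms $\omega_1,\dots,\omega_c$, the differences of indicators $1_{\omega_l}-1_{\omega_{l+1}}$, for $l<c$.

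Subtracting 1 from the degrees would put all values in $\{-1,0,1\}$ without changing the set of updates.

Let $A_\sigma$ consist of all inner atoms and, for each $i$, the two switch atoms of $T_i^{\sigma_i}$. It has $\alpha$ atoms, their total $w_0$-degree is $\delta$, and

$$\sum_{\omega\in\Omega}\mathfrak m_\omega-D\sum_{\omega\in A_\sigma}\mathfrak m_\omega=f_\sigma .\tag{B.2}$$

By Claim 2(a), $Pr(A_\sigma)=1/D$, and each degree has the same mean on $A_\sigma$ as on $\Omega$. The variables of the second kind vanish on $A_\sigma$ and have mean zero. So every $A_\sigma$ is a mean event.

**Claim 3** If $\sigma$ is good, $A_\sigma$ is always decreasing. If $\sigma$ is bad, $A_\sigma$ is raised.

*Proof* The $P_\theta$ are exactly the probabilities proportional to $\mathfrak m_\omega(z,w)\,t_\omega$, where $z$, $w$ and the $t_\omega$ are positive, $t_\omega=1$ unless $\omega$ is outer, and the $t_\omega$ for the outer atoms of any one label have product 1. By homogeneity we may take $(z,w)\in\Pi$. Put

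$$Z=\sum_\omega\mathfrak m_\omega(z,w),\qquad W=\sum_\omega\mathfrak m_\omega(z,w)(t_\omega-1).$$

Because of the product condition,

$$W=\sum_\omega\mathfrak m_\omega(z,w)(t_\omega-1-\log t_\omega)\ge0.\tag{B.3}$$

By (B.2),

$$1-D\,P_\theta(A_\sigma)=\frac{f_\sigma(z,w)+W}{Z+W}.\tag{B.4}$$

For bad $\sigma$, take all $t_\omega=1$ and apply Claim 2(c).

Let $\sigma$ be good, and let $P$ be an update with $P(A_\sigma)\ge1/D$. Choose a sequence of $P_\theta$ converging to $P$. Along it, (B.4) is non-negative and has a non-positive limit, so it tends to zero. Since $Z$ is bounded on $\Pi$, both $W$ and $f_\sigma$ tend to zero. Compactness and Claim 2(b) give $(z,w)\to o$. Then (B.3) gives $t_\omega\to1$ for every $\omega$. Hence $P=Pr$. ∎

**Claim 4** If $A\ne\emptyset,\Omega$ is not raised, then for some $\sigma$ every update gives $A$ and $A_\sigma$ the same probability.

*Proof* Each outer atom is the unique maximizer or minimizer of a variable of the second kind, so some update gives it probability 1. Hence $A$ contains no outer atom, and $|A|\le\alpha+2m<2\alpha$.

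By (1.2), $A$ is a mean event. Its average $w_0$-degree is therefore $\delta/\alpha$, and coprimality forces $|A|=\alpha$. Consequently each degree has the same total on $A$ as on any $A_\sigma$.

The function $2-\deg_{w_0}\mathfrak m_\omega$ is positive on inner atoms and zero on switch atoms. Comparing its totals shows that $A$ contains every inner atom. So $A$ contains exactly $2m$ switch atoms. Their total $z_i$-degree is 1 for each $1\le i\le m$, and their total $z_\nu$-degree is $m$.

For each $i$, therefore, exactly one of the switch atoms labelled $w_0^2z_iz_\nu$ and $w_0^2z_iz_0$ lies in $A$. Put $\sigma_i=1$ in the first case and $\sigma_i=-1$ in the second. The total $z_\nu$-degree shows that the number of atoms of $A$ labelled $w_0^2z_\nu z_0$ is $|\{i:\sigma_i=-1\}|$. The remaining $|\{i:\sigma_i=1\}|$ switch atoms of $A$ are labelled $w_0^2z_0^2$.

Thus $A$ and $A_\sigma$ have the same labels, with multiplicity. Atoms that share a label and are not outer have the same value of $X$, and so have the same probability under every update. ∎

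We can now conclude. If (4.1) is true, some $\sigma$ is good, and the updating is deceptive by Claim 3. If (4.1) is false, every $\sigma$ is bad, and Claims 3 and 4 show that every event other than $\emptyset$ and $\Omega$ is raised. In either case $A_{(1,\dots,1)}$ is a mean event other than $\Omega$. This proves the lower bound in (b), with the stated restrictions. For $m=0$ there is a single event $A_\sigma$, and Claim 3 gives the lower bound in (a). ∎
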